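# A square-root threshold for approximate common solutions of a finite family of monotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A_1,\dots,A_N$, $N\ge2$, be $L$-Lipschitz monotone mappings on a closed convex subset of a real Hilbert space. We drop the assumption that their variational inequalities have a common solution. We suppose only that a perturbation of size $\delta<LR/2$ produces one within distance $R$ of the starting point, with $L,R,\delta$ known, and we count the evaluations needed to find a point of root-mean-square residual at most $\varepsilon>\delta$. Put $\kappa=2\sqrt{LR\delta}/(\varepsilon-\delta)$. If $\kappa<1$, an anchored extragradient scheme succeeds at a cost independent of the dimension. If $\kappa\ge1$ and the dimension is $d$, the same scheme, run with many anchors, needs at most a polynomial multiple of $\kappa^d$ evaluations. Every randomized method needs at least $\frac12\lambda^{d-1}-1$ evaluations in the worst case, where $\lambda\ge\kappa/12$, and $\lambda/\kappa\to1$ as $\delta/\varepsilon$ and $\delta/(LR)$ tend to zero. Hence, in infinite dimension, the best residual that can be guaranteed is $(2+o(1))\sqrt{LR\delta}$ as $\delta/(LR)\to0$, although a point of residual at most $\delta$ exists. The same asymptotic threshold marks the onset of NP-hardness. It also governs exactly consistent families evaluated with errors of size $\delta$.

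*Keywords:* Common solution, extragradient method, inconsistent problem, monotone mapping, oracle complexity, variational inequality.

*2020 MSC:* 47H05, 47J20, 65K15, 68Q17.

## 1. Introduction

Throughout, $H$ is a real Hilbert space of dimension $d\in\{2,3,\dots,\infty\}$, and $C\subset H$ is nonempty, closed and convex. A mapping $A:C\to H$ is *$L$-Lipschitz* if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in C$, and *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is *$\frac1L$-inverse strongly monotone* if this inner product is always at least $\frac1L\|Ax-Ay\|^2$. We write $VI(C,A)$ for the set of points $p\in C$ such that

$$\langle Ap,x-p\rangle\ge0\quad\text{for all }x\in C. \tag{1.1}$$

The basic method for (1.1) with a Lipschitz monotone mapping is the extragradient method of Korpelevich [11],

$$y_n=P_C[x_n-\gamma Ax_n],\qquad x_{n+1}=P_C[x_n-\gamma Ay_n], \tag{1.2}$$

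where $P_C$ is the metric projection. Censor, Gibali, Reich and Sabach [5] studied the problem of solving several variational inequalities simultaneously. For this problem Alghamdi, Shahzad and Zegeye [1] introduced the scheme

$$\begin{cases}y_{ni}=P_C[x_n-\gamma_nA_ix_n],\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\Big(b_{n0}x_n+\sum_{i=1}^Nb_{ni}P_C[x_n-\gamma_nA_iy_{ni}]\Big),\end{cases} \tag{1.3}$$

in which $f$ is a contraction and $\alpha_n\to0$. They obtained strong convergence to a point of $\mathcal F=\bigcap_iVI(C,A_i)$, provided that $\mathcal F\neq\emptyset$.

This last hypothesis is customary, but an arbitrarily small error in the data can destroy it. We replace it by a stable one. Fix $x_0\in C$ and positive weights $w_i$ with sum $1$. A family of $L$-Lipschitz monotone mappings $A_i:C\to H$ is *$(\delta,R)$-consistent* if there are $p\in C$ and $v_1,\dots,v_N\in H$ with

$$p\in\bigcap_{i=1}^NVI(C,A_i-v_i),\qquad \sum_{i=1}^Nw_i\|v_i\|^2\le\delta^2,\qquad\|p-x_0\|\le R. \tag{1.4}$$

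This holds whenever the $A_i$ are uniformly within $\delta$ of mappings that have a common solution within distance $R$ of $x_0$. The quality of a point $x\in C$ is measured by the *residual*

$$\operatorname{res}(x)=\Big(\sum_{i=1}^Nw_iL^2\big\|x-P_C[x-\tfrac1LA_ix]\big\|^2\Big)^{1/2}. \tag{1.5}$$

It vanishes exactly on $\mathcal F$, and (1.4) gives $\operatorname{res}(p)\le\delta$. When $C=H$, we have $\operatorname{res}(x)^2=\sum_iw_i\|A_ix\|^2$, and (1.4) says precisely that some point within distance $R$ of $x_0$ has residual at most $\delta$.

Inconsistency is well understood for convex feasibility problems. There the least-squares residual is convex, and parallel projection methods minimize it (Combettes [6]). For monotone mappings, (1.5) is not convex. Zeros of the resolvent average [2] provide compromises, but they need not minimize (1.5). Optimal or nearly optimal complexity bounds are known for the residual of a single mapping [7, 19] and of a finite sum [20]. The residual of a sum, however, can vanish while every summand has a large residual. This leaves the following question.

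*If a family is within $\delta$ of having a common solution, how small a residual can a method reach, and at what cost?*

In this paper we show that the answer is governed by the number

$$\kappa=\frac{2\sqrt{LR\delta}}{\varepsilon-\delta}, \tag{1.6}$$

where $\varepsilon>\delta$ is the required residual. For $\kappa<1$, a version of (1.3) with constant parameters reaches this residual at a cost independent of $d$. For $\kappa\ge1$, it does so after trying about $\kappa^d$ constant mappings $f$, which we call anchors. For $N\ge2$, both the constant $2$ in (1.6) and the base $\kappa$ are asymptotically optimal among all methods, as $\delta/\varepsilon$ and $\delta/(LR)$ tend to zero (Theorem 3.2). Thus, in high dimension, half of the correct digits of the data are lost in the worst case. No such loss occurs for $N=1$.

The same asymptotic threshold applies when $\mathcal F\ne\emptyset$ but evaluations carry arbitrary errors of size $\delta$; the base is then asymptotically $\kappa^2$ (Theorem 3.5). Below the threshold the problem is also NP-hard for explicitly given mappings (Theorem 3.6). For inverse strongly monotone mappings on $H$, the constant $2$ becomes $1$ (Theorem 3.7).

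Several ideas come from earlier work. A square root already appears in the approximate convexity of sets of approximate fixed points in Hilbert space (see Bruck [4]), so an upper bound of order $\sqrt\delta$ is to be expected. Hiding a small ball is the classical lower bound argument for global optimization [13]. Our anchors form a net in Minty's parametrization [12] of a monotone graph. This halves an exponent, much as in the approximation of convex bodies by Dudley [8] and by Bronshtein and Ivanov [3]. Error-correcting codes were used in hardness proofs for Euclidean fixed point problems by Rubinstein [17]. Thresholds between polynomial and superpolynomial cost are known for convex minimization from erroneous function values [15, 18]. To our knowledge, neither the threshold nor the exponential rates above were known for common solutions.

## 2. Preliminaries

The projection $P_C$ is nonexpansive and satisfies

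$$\langle x-P_Cx,P_Cx-y\rangle\ge0\quad\text{for all }x\in H,\ y\in C. \tag{2.1}$$

In particular it is *firmly nonexpansive*: $\langle P_Cx-P_Cy,x-y\rangle\ge\|P_Cx-P_Cy\|^2$. We write $a_+=\max\{a,0\}$.

A *method* knows $C$, $x_0$, the weights and the numbers $L,R,\delta,\varepsilon$. It may use randomness and arbitrary measurable computations. It learns about the mappings only through *evaluations*, each of which returns $A_ix$ for a chosen index $i$ and point $x\in C$.

We denote by $Q$ the least number with the following property. For all $C$, $x_0$ and weights, some method making at most $Q$ evaluations returns a point of residual at most $\varepsilon$, with probability at least $\frac12$, on every $(\delta,R)$-consistent family of $N$ mappings. If there is no such number, then $Q=\infty$.

We shall use three known results.

**Lemma 2.1** ([9]). *For $x\in C$ and $\xi\in H$, the function $\gamma\mapsto\|x-P_C[x-\gamma\xi]\|/\gamma$ is nonincreasing on $(0,\infty)$.*

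**Lemma 2.2** ([16]). *There is an absolute constant $c_0$ such that, for $K\ge1$, a ball of radius $K$ in $\mathbb R^d$ can be covered by at most $c_0d^{5/2}K^d$ closed balls of radius $1$.*

Rogers states this for $d\ge9$. For smaller $d$ it follows from the volume bound $(3K)^d$.

**Lemma 2.3** ([10]). *Given a finite field $\mathbb F_q$, a set $S\subset\mathbb F_q^2$ and an integer $k\ge1$, one can list, in time polynomial in $q$ and $k$, all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{k|S|}$ points of $S$.*

The next two lemmas describe one step of our scheme.

**Lemma 2.4.** *Let $x,p\in C$, $\gamma>0$ and $\xi,\xi'\in H$ with $\|\xi-\xi'\|\le D$. Put*

$$y=P_C[x-\gamma\xi],\quad u=P_C[x-\gamma\xi'],\quad a=(x-y)/\gamma,\quad g=(x-u)/\gamma.$$

*Then $\|g\|\le\|a\|+D$ and*

$$\langle g,x-p\rangle\ge\langle\xi',y-p\rangle+\gamma\Big(\|a\|^2-D\|a\|-\tfrac14(D-\|a\|)_+^2\Big).$$

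*Proof.* Let $e=a-g=(u-y)/\gamma$. Since $P_C$ is nonexpansive, $\|e\|\le D$, which gives the first claim. By (2.1), we have $\langle g-\xi',u-p\rangle\ge0$ and $\langle\xi-a,e\rangle\ge0$. The first of these inequalities yields

$$\langle g,x-p\rangle\ge\gamma\|g\|^2+\langle\xi',u-p\rangle=\langle\xi',y-p\rangle+\gamma\big(\|g\|^2+\langle\xi',e\rangle\big).$$

The second yields

$$\begin{aligned}\|g\|^2+\langle\xi',e\rangle&\ge\|a-e\|^2+\langle a,e\rangle-D\|e\|\\&\ge\|a\|^2-\|a\|\|e\|+\|e\|^2-D\|e\|\\&=\|a\|^2-D\|a\|+(\|a\|-\|e\|)(D-\|e\|).\end{aligned}$$

The last product is nonnegative unless $\|a\|<\|e\|\le D$. In that case it is at least $-\frac14(D-\|a\|)^2$. □

**Lemma 2.5.** *Let $x,p\in C$, $g,v,z\in H$ and $\tau,\mu>0$. Put $\alpha=\tau\mu/(1+\tau\mu)$ and $x^+=P_C[\alpha z+(1-\alpha)(x-\tau g)]$. Then*

$$\|x^+-p\|^2\le\|x-p-\tau(g-v)\|^2+\frac{\tau\mu}2\Big\|z-p-\frac v\mu\Big\|^2.$$

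*Proof.* Put $h=\alpha z+(1-\alpha)(x-\tau g)-p$ and $\zeta=z-p-v/\mu$. Then $\|x^+-p\|\le\|h\|$ and $x-p-\tau(g-v)=h+\tau\mu(h-\zeta)$. The squared norm of this vector is at least

$$\|h\|^2+2\tau\mu\langle h,h-\zeta\rangle\ge\|h\|^2-\tfrac12\tau\mu\|\zeta\|^2.\qquad\square$$

In all lower bounds we take $C=H=H_0\times\mathbb R$ and $x_0=0$, and we use two mappings $A_+,A_-$ with weights $\frac12$. If $N>2$, we repeat $A_-$ and split its weight among the copies. The next lemma places a nonconvex function inside the residual of such a pair.

**Lemma 2.6.** *Let $\mu,\ell>0$, let $\Pi:H_0\to H_0$ be firmly nonexpansive, and let $\varphi:H_0\to\mathbb R$ satisfy $|\varphi(t)-\varphi(t')|\le2\sqrt{\mu\ell}\,\|\Pi t-\Pi t'\|$ for all $t,t'$. Then the mappings*

$$A_\pm(t,s)=\big(\mu\Pi t,\ \ell s\mp\varphi(t)\big) \tag{2.2}$$

*are monotone and $(\ell+2\mu)$-Lipschitz, and*

$$\operatorname{res}(t,s)^2=\mu^2\|\Pi t\|^2+\ell^2s^2+\varphi(t)^2. \tag{2.3}$$

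*Proof.* For $x=(t,s)$ and $x'=(t',s')$, put $m=\|\Pi t-\Pi t'\|$ and $n=|s-s'|$. Then $m^2+n^2\le\|x-x'\|^2$, and

$$\langle A_\pm x-A_\pm x',x-x'\rangle\ge\mu m^2+\ell n^2-2\sqrt{\mu\ell}\,mn\ge0.$$

Moreover,

$$\|A_\pm x-A_\pm x'\|^2\le\mu^2m^2+(\ell n+2\sqrt{\mu\ell}\,m)^2\le(\mu^2+\ell^2+4\mu\ell)(m^2+n^2),$$

and $\mu^2+\ell^2+4\mu\ell\le(\ell+2\mu)^2$. Averaging $\|A_+x\|^2$ and $\|A_-x\|^2$ gives (2.3). □

**Lemma 2.7.** *Let $r>0$. To every $p\in H_0$ with $\|p\|\le R$, associate a pair of mappings and a rule for answering evaluations. Suppose that, at every point $(t,s)$ with $\|t-p\|>r$, the residual exceeds $\varepsilon$ and the answers agree with a reference rule that does not depend on $p$. If a method making at most $M$ evaluations returns a point of residual at most $\varepsilon$ with probability at least $\frac12$ for every $p$, then*

$$M+1\ge\tfrac12(R/r)^k\quad\text{for every positive integer }k\le\dim H_0.$$

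*Proof.* Draw $p$ uniformly from the ball of radius $R$ in a $k$-dimensional subspace of $H_0$. For any fixed $t\in H_0$, comparison of volumes shows that $\|t-p\|\le r$ has probability at most $(r/R)^k$.

Fix the random seed and run the method with the reference answers, for at most $M$ evaluations. The evaluation points and the output form a set of at most $M+1$ points, independent of $p$. If all of them satisfy $\|t-p\|>r$, then the true run is the same and fails. Averaging over the seed gives $\frac12\le(M+1)(r/R)^k$. □

## 3. Main Results

Let $0<\delta<\varepsilon$, let $\kappa$ be given by (1.6), and put

$$\Lambda=\frac{LR\varepsilon}{(\varepsilon-\delta)^2}.$$

Note that $\Lambda\ge\kappa^2/4$, and that $\Lambda\le4LR/\varepsilon$ when $\varepsilon\ge2\delta$.

**Theorem 3.1.** *Let $A_1,\dots,A_N:C\to H$ be $L$-Lipschitz monotone mappings satisfying (1.4). For $\theta\in(0,\frac12)$, set*

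$$\sigma=\frac{\varepsilon-\delta}{2\varepsilon},\quad\gamma=\frac\sigma L,\quad b=\frac{\theta\sigma}2,\quad\mu=\frac\delta R,\quad\alpha=\frac{b\gamma\mu}{1+b\gamma\mu}.$$

*Given an anchor $z\in H$, generate $\{x_n\}$ from $x_0$ by*

$$\begin{cases}y_{ni}=P_C[x_n-\gamma A_ix_n],\\ x_{n+1}=P_C\Big[\alpha z+(1-\alpha)\Big((1-b)x_n+b\sum_{i=1}^Nw_iP_C[x_n-\gamma A_iy_{ni}]\Big)\Big].\end{cases} \tag{3.1}$$

*The point $z^*=p+\mu^{-1}\sum_iw_iv_i$ satisfies $\|z^*-x_0\|\le2R$. If*

$$\|z-z^*\|\le2R\sqrt{1-2\theta}/\kappa, \tag{3.2}$$

*then $\operatorname{res}(x_n)\le\varepsilon$ for some $n\le16\Lambda^2/\theta^2$.*

*Proof.* Put $v=\sum_iw_iv_i$. Then $\|v\|\le\delta$, so $\|z^*-x_0\|\le R+\delta/\mu=2R$. Define

$$a_{ni}=\frac{x_n-y_{ni}}\gamma,\qquad g_{ni}=\frac{x_n-P_C[x_n-\gamma A_iy_{ni}]}\gamma,$$

$$g_n=\sum_iw_ig_{ni},\qquad\rho_n=\Big(\sum_iw_i\|a_{ni}\|^2\Big)^{1/2}.$$

With $\tau=b\gamma=\theta\sigma^2/(2L)$, the scheme reads $x_{n+1}=P_C[\alpha z+(1-\alpha)(x_n-\tau g_n)]$.

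Suppose that $\operatorname{res}(x_n)>\varepsilon$. Since $\gamma<1/L$, Lemma 2.1 gives $\rho_n>\varepsilon$. Hence

$$\delta=(1-2\sigma)\varepsilon\le(1-2\sigma)\rho_n. \tag{3.3}$$

By monotonicity and (1.4),

$$\langle A_iy_{ni},y_{ni}-p\rangle\ge\langle A_ip,y_{ni}-p\rangle\ge\langle v_i,y_{ni}-p\rangle\ge\langle v_i,x_n-p\rangle-\gamma\|v_i\|\|a_{ni}\|.$$

Apply Lemma 2.4 with $\xi=A_ix_n$, $\xi'=A_iy_{ni}$ and $D=\sigma\|a_{ni}\|$. It gives $\|g_{ni}\|\le(1+\sigma)\|a_{ni}\|$ and

$$\langle g_{ni}-v_i,x_n-p\rangle\ge\gamma\big((1-\sigma)\|a_{ni}\|^2-\|v_i\|\|a_{ni}\|\big).$$

We average over $i$ and use the Cauchy–Schwarz inequality and (3.3) to obtain

$$\langle g_n-v,x_n-p\rangle\ge\gamma\rho_n\big((1-\sigma)\rho_n-\delta\big)\ge\frac{\sigma^2\rho_n^2}L \tag{3.4}$$

and

$$\|g_n-v\|\le(1+\sigma)\rho_n+\delta\le2\rho_n. \tag{3.5}$$

Condition (3.2) is equivalent to $\frac\mu4\|z-z^*\|^2\le(1-2\theta)\sigma^2\varepsilon^2/L$. Therefore Lemma 2.5, (3.4) and (3.5) imply

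$$\begin{aligned}\|x_{n+1}-p\|^2-\|x_n-p\|^2&\le-\frac{2\tau\sigma^2}L\rho_n^2+4\tau^2\rho_n^2+\frac{2\tau\sigma^2}L(1-2\theta)\varepsilon^2\\&=-\frac{2\tau\sigma^2}L\big((1-\theta)\rho_n^2-(1-2\theta)\varepsilon^2\big)\\&\le-\frac{\theta^2\sigma^4\varepsilon^2}{L^2}=-\frac{\theta^2R^2}{16\Lambda^2}.\end{aligned} \tag{3.6}$$

If $\operatorname{res}(x_n)>\varepsilon$ for $n=0,\dots,m-1$, then summing (3.6) and using $\|x_0-p\|\le R$ gives $m\le16\Lambda^2/\theta^2$. □

The unknowns $p,v_1,\dots,v_N$ enter (3.2) only through the single vector $z^*$. It is therefore enough to search for that vector. Our main theorem shows that this search is essentially the best possible method.

**Theorem 3.2.** *Let $N\ge2$, $0<\delta<\varepsilon$ and $2\delta<LR$. Put*

$$\lambda_0=\frac{2\sqrt{\delta(LR-2\delta)}}\varepsilon=\kappa\Big(1-\frac\delta\varepsilon\Big)\sqrt{1-\frac{2\delta}{LR}},\qquad\lambda=\max\Big\{\lambda_0,\frac\kappa{12}\Big\}.$$

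(i) *If $\kappa<1$, then $Q\le2N\big(1+64\Lambda^2/(1-\kappa^2)^2\big)$ in every dimension.*

(ii) *If $\kappa\ge1$ and $d<\infty$, then $Q\le cNd^{9/2}\Lambda^2\kappa^d$, where $c$ is an absolute constant.*

(iii) *If $d<\infty$, then $Q+1\ge\frac12\lambda^{d-1}$. If $d=\infty$ and $\lambda>1$, then $Q=\infty$.*

*The upper bounds are achieved by deterministic methods. The lower bounds hold already for $C=H$.*

*Proof.* One step of (3.1) uses $2N$ evaluations, and these also determine $\operatorname{res}(x_n)$.

(i) Take $z=x_0$ and $\theta=(1-\kappa^2)/2$. The right-hand side of (3.2) is then $2R$, so Theorem 3.1 applies.

(ii) Take $\theta=1/(2d+2)$. By Lemma 2.2, the ball of radius $2R$ about $x_0$ is covered by at most

$$c_0d^{5/2}\kappa^d(1+1/d)^{d/2}\le2c_0d^{5/2}\kappa^d$$

balls of radius $2R\sqrt{1-2\theta}/\kappa$. For each centre $z$, run (3.1) and test the iterates with $n\le16\Lambda^2/\theta^2$. One of the centres satisfies (3.2), so one of the runs succeeds. Since $\Lambda\ge\frac14$, the stated bound follows.

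(iii) We give two constructions. Both use (2.2) with $\Pi=I$ and $\ell=L-2\mu$. Let $p\in H_0$ with $\|p\|\le R$.

*First construction.* Take $\mu=\delta/R$ and $r>R/\lambda_0=\varepsilon/(2\sqrt{\mu\ell})$, and put

$$\varphi(t)=2\sqrt{\mu\ell}\,\min\{\|t-p\|,r\}. \tag{3.7}$$

By Lemma 2.6, the mappings $A_\pm$ are monotone and $L$-Lipschitz. Since $A_\pm(p,0)=(\mu p,0)$ has norm at most $\delta$, the pair is $(\delta,R)$-consistent. For $\|t-p\|>r$ we have $\varphi(t)=2r\sqrt{\mu\ell}>\varepsilon$. At such points the values of $A_\pm$ do not depend on $p$, and the residual exceeds $\varepsilon$ by (2.3). We apply Lemma 2.7 and let $r\downarrow R/\lambda_0$. This gives $Q+1\ge\frac12\lambda_0^k$ for every positive integer $k\le d-1$.

*Second construction.* Take $\mu=\delta/(2R)$, so that $\ell>L/2>\mu$. Put $E=2\varepsilon-\delta$ and

$$\varphi_0(t)=\big(E^2-\mu^2\min\{\|t\|,R\}^2\big)^{1/2},\qquad h_p=\varphi_0(p)-\big(\delta^2-\mu^2\|p\|^2\big)^{1/2}.$$

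On the region $u\ge\delta$, $0\le m\le\delta/2$, the function $\sqrt{u^2-m^2}$ is $1$-Lipschitz in $m$ and $\frac2{\sqrt3}$-Lipschitz in $u$. Hence $\varphi_0$ is $\mu$-Lipschitz, and

$$0\le h_p\le\tfrac2{\sqrt3}(E-\delta)\le3(\varepsilon-\delta).$$

Set $r=3(\varepsilon-\delta)/\sqrt{\mu\ell}$ and

$$\varphi(t)=\varphi_0(t)-h_p\big(1-\|t-p\|/r\big)_+.$$

The Lipschitz constant of $\varphi$ is at most $\mu+\sqrt{\mu\ell}\le2\sqrt{\mu\ell}$, so Lemma 2.6 applies. By (2.3), $\operatorname{res}(p,0)=\delta$. For $\|t-p\|>r$ we have $\varphi(t)=\varphi_0(t)$ and $\operatorname{res}(t,s)\ge E>\varepsilon$. Finally,

$$\frac Rr\ge\frac{\sqrt{LR\delta}}{6(\varepsilon-\delta)}=\frac\kappa{12}.$$

Lemma 2.7 gives $Q+1\ge\frac12(\kappa/12)^k$ for every positive integer $k\le d-1$.

To conclude, take $k=d-1$ if $d<\infty$, and let $k\to\infty$ otherwise. □

If $H$ is infinite-dimensional, parts (i) and (iii) locate the best accuracy that can be guaranteed.

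**Corollary 3.3.** *Let $d=\infty$, $N\ge2$ and $0<2\delta<LR$. Then $\varepsilon^*=\inf\{\varepsilon>\delta:Q<\infty\}$ satisfies*

$$2\sqrt{\delta(LR-2\delta)}\le\varepsilon^*\le\delta+2\sqrt{LR\delta}.$$

*In particular, $\varepsilon^*=(2+o(1))\sqrt{LR\delta}$ as $\delta/(LR)\to0$.*

In finite dimension, we obtain the exponential rate of growth of the cost.

**Corollary 3.4.** *Fix $N,L,R,\delta,\varepsilon$ as in Theorem 3.2. Then*

$$\max\{1,\lambda\}\le\liminf_{d\to\infty}(Q+1)^{1/d}\le\limsup_{d\to\infty}(Q+1)^{1/d}\le\max\{1,\kappa\}.$$

*The ratio of the outer terms is at most $12$, and it tends to $1$ as $\delta/\varepsilon\to0$ and $\delta/(LR)\to0$.*

For example, when $\varepsilon=2\delta$ the base lies between $\sqrt{LR/\delta-2}$ and $2\sqrt{LR/\delta}$. A grid search has a base of order $LR/\delta$.

We next return to the hypothesis $\mathcal F\ne\emptyset$ of [1], but allow errors in the evaluations. Define $\widetilde Q$ in the same way as $Q$, with two changes. The mappings are $L$-Lipschitz and monotone and have a common solution $p$ with $\|p-x_0\|\le R$. Each evaluation returns an arbitrary vector within distance $\delta$ of $A_ix$. The residual is still that of the true mappings.

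**Theorem 3.5.** *Let $N\ge2$ and $\varepsilon>5\delta>0$, and put*

$$\tilde\kappa=\frac{2\sqrt{LR\delta}}{\varepsilon-5\delta},\qquad\tilde\lambda=\frac{2\sqrt{LR\delta}}{\sqrt{\varepsilon^2+8\delta^2}},\qquad\tilde\Lambda=\frac{LR\varepsilon}{(\varepsilon-5\delta)^2}.$$

(i) *If $\tilde\kappa<1$, then $\widetilde Q\le2N\big(1+64\tilde\Lambda^2/(1-\tilde\kappa^2)^2\big)$ in every dimension.*

(ii) *If $\tilde\kappa\ge1$ and $d<\infty$, then $\widetilde Q\le cNd^{9/2}\tilde\Lambda^2\tilde\kappa^{2d}$, where $c$ is an absolute constant.*

(iii) *If $d<\infty$, then $\widetilde Q+1\ge\frac12\tilde\lambda^{2(d-1)}$. If $d=\infty$ and $\tilde\lambda>1$, then $\widetilde Q=\infty$.*

*Proof.* Put $\varepsilon'=\varepsilon-\delta$ and $\sigma=(\varepsilon-5\delta)/(2\varepsilon')$, so that $4\delta=(1-2\sigma)\varepsilon'$. For $\theta\in(0,\frac12)$, run (3.1) with $\alpha=0$, $\gamma=\sigma/L$ and $b=\theta\sigma/2$, using the returned vectors in place of the exact values. Define $a_{ni}$, $g_n$, $\rho_n$ and $\tau$ from the computed points, as in the proof of Theorem 3.1. Stop when $\rho_n\le\varepsilon'$. The error changes each $a_{ni}$ by at most $\delta$, so at that moment Lemma 2.1 gives $\operatorname{res}(x_n)\le\rho_n+\delta\le\varepsilon$.

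Suppose that $\rho_n>\varepsilon'$. By monotonicity, the vector $\xi'$ returned at $y_{ni}$ satisfies

$$\langle\xi',y_{ni}-p\rangle\ge-\delta\|y_{ni}-p\|\ge-\delta\|x_n-p\|-\gamma\delta\|a_{ni}\|.$$

Lemma 2.4 applies with $D=\sigma\|a_{ni}\|+2\delta$, and $(D-\|a_{ni}\|)_+\le2\delta$. Averaging over $i$ gives $\|g_n\|\le(1+\sigma)\rho_n+2\delta\le2\rho_n$ and

$$\langle g_n,x_n-p\rangle+\delta\|x_n-p\|\ge\gamma\big((1-\sigma)\rho_n^2-3\delta\rho_n-\delta^2\big)\ge\frac{\sigma^2\rho_n^2}L.$$

Put $\beta=(1-2\theta)R/\tilde\kappa^2$, so that $\delta\beta=(1-2\theta)\sigma^2\varepsilon'^2/L$. If $\|x_n-p\|\le\beta$, the computation (3.6), with $\varepsilon'$ in place of $\varepsilon$, gives

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\frac{\theta^2\sigma^4\varepsilon'^2}{L^2}\le\|x_n-p\|^2-\frac{\theta^2R^2}{16\tilde\Lambda^2}.$$

Consequently, if $\beta\le R$, a run that starts in $C$ within distance $\beta$ of $p$ stops at some $n\le16\tilde\Lambda^2/\theta^2$.

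For (i), take $\theta=(1-\tilde\kappa^2)/2$, so that $\beta=R$, and start at $x_0$. For (ii), take $\theta=1/(2d+2)$. By Lemma 2.2, the ball of radius $R$ about $x_0$ is covered by at most $3c_0d^{5/2}\tilde\kappa^{2d}$ balls of radius $\beta$. Start a run of the above length at the projection onto $C$ of each centre. One of these starting points is within distance $\beta$ of $p$, and the bound follows because $\tilde\Lambda\ge\frac14$.

For (iii), let $r>R/\tilde\lambda^2=(\varepsilon^2+8\delta^2)/(4L\delta)$, and put $\mu=\delta/r$ and $\ell=L-2\mu>0$. For $p\in H_0$ with $\|p\|\le R$, let $\Pi t$ be the projection of $t-p$ onto the closed ball of radius $r$ about $0$. Put $\varphi(t)=2\sqrt{\mu\ell}\,\|\Pi t\|$. By Lemma 2.6, the mappings (2.2) are monotone and $L$-Lipschitz. Both vanish at $(p,0)$.

Answer an evaluation of $A_\pm$ at $(t,s)$ by $(0,\ell s\mp\varphi(t))$. The error is $\mu\|\Pi t\|\le\delta$. For $\|t-p\|>r$ we have

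$$\varphi(t)^2=4\mu\ell r^2=4\delta(Lr-2\delta)>\varepsilon^2.$$

At such points the answers do not depend on $p$, and the residual exceeds $\varepsilon$. Apply Lemma 2.7 and let $r\downarrow R/\tilde\lambda^2$. □

The threshold persists when the mappings are given explicitly rather than through evaluations.

**Theorem 3.6.** *Fix rational numbers $L,R,\delta,\varepsilon$ as in Theorem 3.2, with $\lambda_0>1$. To every Boolean formula $\Phi$ one can associate two $L$-Lipschitz monotone mappings on $\mathbb R^d$, with $d$ polynomial in the size of $\Phi$, such that:*

(a) *their values at a rational point can be computed to $j$ binary digits in time polynomial in $j$ and in the sizes of $\Phi$ and of the point;*

(b) *if $\Phi$ is satisfiable, then the pair is $(\delta,R)$-consistent;*

(c) *from any rational point of residual at most $\varepsilon$, a satisfying assignment can be computed in polynomial time.*

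*Hence, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm finds a point of residual at most $\varepsilon$ for all $(\delta,R)$-consistent pairs in this family.*

*Proof.* Choose a rational $r$ with $R/\lambda_0<r<R$, and put $\eta=\sqrt{1-r^2/R^2}$. Suppose that $\Phi$ has $k$ variables, and let $q$ be the least power of $4$ with $q\ge64k/\eta^6$. Let $H_0$ have an orthonormal basis $\{e_{a,b}\}$ indexed by $\mathbb F_q^2$. For $\omega\in\{0,1\}^k$, put

$$f_\omega(X)=\sum_{j=0}^{k-1}\omega_jX^j\in\mathbb F_q[X],\qquad p_\omega=\frac R{\sqrt q}\sum_{a\in\mathbb F_q}e_{a,f_\omega(a)}.$$

Then $\|p_\omega\|=R$.

We claim that, for rational $t$, all $\omega$ with $\|t-p_\omega\|<r$ can be listed in polynomial time. If $t=0$, there are none. Otherwise let

$$S=\big\{(a,b):t_{a,b}\ge\eta\|t\|/(2\sqrt q)\big\},$$

so that $|S|\le4q/\eta^2$. If $\|t-p_\omega\|<r$, then

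$$2\langle t,p_\omega\rangle>\|t\|^2+\eta^2R^2\ge2\eta R\|t\|.$$

Let $m$ be the number of points of $S$ on the graph of $f_\omega$. Separating the coordinates in $S$ from the others gives

$$\langle t,p_\omega\rangle\le R\|t\|\big(\sqrt{m/q}+\eta/2\big).$$

Hence $m>\eta^2q/4\ge\sqrt{k|S|}$, by the choice of $q$. Lemma 2.3 produces a list containing $f_\omega$, and each candidate can be checked directly. This proves the claim.

Let $Z=\{p_\omega:\omega\text{ satisfies }\Phi\}$. Use (2.2) with $\Pi=I$, $\mu=\delta/R$, $\ell=L-2\mu$ and

$$\varphi(t)=2\sqrt{\mu\ell}\,\min\{\operatorname{dist}(t,Z),r\},$$

where $\operatorname{dist}(t,\emptyset)=\infty$. The mappings are monotone and $L$-Lipschitz by Lemma 2.6, and the claim gives (a). If $p_\omega\in Z$, then $\operatorname{res}(p_\omega,0)=\delta$, which gives (b). If $\operatorname{res}(t,s)\le\varepsilon$, then $\varphi(t)\le\varepsilon<2r\sqrt{\mu\ell}$, so the list for $t$ contains a satisfying assignment. This gives (c).

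An algorithm as in the last sentence of the theorem, stopped at its polynomial time bound, would therefore decide satisfiability. □

If the mappings are inverse strongly monotone, the threshold and the base are asymptotically halved.

**Theorem 3.7.** *In Theorem 3.2, restrict attention to $C=H$ and to $\frac1L$-inverse strongly monotone mappings. Then (i) and (ii) hold with $\kappa/2$ in place of $\kappa$, and (iii) holds with $\lambda=\sqrt{\delta(LR-\delta)}/\varepsilon$.*

*Proof.* Here $v_i=A_ip$. Keep $\mu$, $v$ and $z^*$ from Theorem 3.1, put $\tau=2\theta/L$ and $\alpha=\tau\mu/(1+\tau\mu)$, and iterate

$$x_{n+1}=\alpha z+(1-\alpha)(x_n-\tau g_n),\qquad g_n=\sum_iw_iA_ix_n.$$

Let $E_n=\big(\sum_iw_i\|A_ix_n-v_i\|^2\big)^{1/2}$. Then

$$\langle g_n-v,x_n-p\rangle\ge E_n^2/L,\qquad\|g_n-v\|\le E_n,\qquad E_n\ge\operatorname{res}(x_n)-\delta.$$

If $\|z-z^*\|\le4R\sqrt{1-2\theta}/\kappa$ and $\operatorname{res}(x_n)>\varepsilon$, Lemma 2.5 gives

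$$\begin{aligned}\|x_n-p\|^2-\|x_{n+1}-p\|^2&\ge\frac{2\tau}L\big((1-\theta)E_n^2-(1-2\theta)(\varepsilon-\delta)^2\big)\\&\ge\frac{4\theta^2(\varepsilon-\delta)^2}{L^2}\ge\frac{\theta^2R^2}{16\Lambda^2}.\end{aligned}$$

The upper bounds now follow as in Theorem 3.2.

For the lower bound, use (2.2) with $\Pi=I$, $\mu=\delta/R$, $\ell=L/2$ and

$$\varphi(t)=\sqrt{\mu(L-\mu)}\,\min\{\|t-p\|,r\},\qquad r>R/\lambda.$$

For $x=(t,s)$ and $x'=(t',s')$, the quantity $L\langle A_\pm x-A_\pm x',x-x'\rangle-\|A_\pm x-A_\pm x'\|^2$ equals

$$\mu(L-\mu)\|t-t'\|^2+\ell^2(s-s')^2-(\varphi(t)-\varphi(t'))^2\ge0.$$

Thus $A_\pm$ are $\frac1L$-inverse strongly monotone. Moreover, $\operatorname{res}(p,0)\le\delta$, and $\varphi$ is a constant larger than $\varepsilon$ where $\|t-p\|>r$. Apply Lemma 2.7 and let $r\downarrow R/\lambda$. □

A mapping $T:H\to H$ is nonexpansive exactly when $I-T$ is $\frac12$-inverse strongly monotone. Taking $L=2$, we obtain the following corollary.

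**Corollary 3.8.** *Let $d=\infty$, $N\ge2$ and $0<\delta<R$. Consider families of nonexpansive mappings $T_i:H\to H$ for which the displacement $\big(\sum_iw_i\|x-T_ix\|^2\big)^{1/2}$ is at most $\delta$ at some point within distance $R$ of $x_0$. In the worst case, the infimum of the displacements $\varepsilon>\delta$ that can be guaranteed with a bounded number of evaluations lies between $\sqrt{2R\delta-\delta^2}$ and $\delta+\sqrt{2R\delta}$.*

*Remark* 3.9. Up to a constant factor in the base, the lower bound $\frac12\lambda_0^{d-1}$ holds even for gradients of $C^\infty$ convex functions, and even if each evaluation returns the function value and all derivatives.

To see this, let $\psi(t,s)=c_1s\,\chi(\|t\|^2+s^2)$, where $\chi$ is smooth, $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Choose the absolute constant $c_1>0$ so that $\|\nabla^2\psi\|\le1$. With $\mu=\delta/R<\ell=L/2$ and $r=2\varepsilon/(c_1\sqrt{\mu\ell})$, put

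$$F_\pm(t,s)=\frac\mu2\|t\|^2+\frac\ell2s^2\mp2\varepsilon s\pm\mu r^2\psi\Big(\frac{t-p}r,\sqrt{\frac\ell\mu}\,\frac sr\Big).$$

Then $0\preceq\nabla^2F_\pm\preceq2\operatorname{diag}(\mu I,\ell)\preceq LI$ and $\nabla F_\pm(p,0)=(\mu p,0)$. On the open set $\|t-p\|>r$, the last term vanishes and the residual is at least $2\varepsilon$. Lemma 2.7 applies with $R/r\ge c_1\sqrt{LR\delta}/(3\varepsilon)$.

*Remark* 3.10. Corollary 3.3 remains true if the weighted means in (1.4) and (1.5) are replaced by maxima over $i$. For the upper bound, put all the weight at step $n$ on an index with the largest residual. The point $z^*$ then depends on $n$ but stays within $2R$ of $x_0$, so the proof of Theorem 3.2(i) is unchanged. For the lower bound, the pair defined by (3.7) has $\|A_\pm(p,0)\|\le\delta$, and a maximum is at least a mean.

*Remark* 3.11. The hypothesis $N\ge2$ is essential. Let $N=1$ and $\mu>0$, let $x\in VI(C,A_1+\mu(I-x_0))$, and put $u=\mu(x_0-x)$. Monotonicity gives $\langle u-v_1,x-p\rangle\ge0$, that is,

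$$\langle u-v_1,u-\mu(x_0-p)\rangle\le0.$$

Hence $\operatorname{res}(x)\le\|u\|\le\delta+\mu R$. The regularized problem is strongly monotone, so it can be solved at a linear rate that depends only on $L/\mu$ (see [14]). Every residual $\varepsilon>\delta$ is therefore attainable at a cost independent of the dimension.

*Remark* 3.12. Theorem 3.1 removes the hypothesis $\mathcal F\neq\emptyset$ used in [1, 5]. Its conclusion concerns an iterate selected by a computable stopping test; it does not assert convergence of the whole sequence. We do not claim that the polynomial factors in the upper bounds are optimal.

## 4. Numerical example

The following example can be computed in closed form.

**Example 4.1.** Let $C=H=\mathbb R^{d-1}\times\mathbb R$, $L=R=1$ and $\delta=10^{-8}$. Take the pair (2.2) with $\Pi=I$, $\mu=10^{-8}$, $\ell=1-2\mu$ and $\varphi$ given by (3.7), where $\|p\|=1$ and $r=\frac12$. Then

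$$\operatorname{res}(p,0)=10^{-8},\qquad\operatorname{res}(0,0)=\sqrt{\mu\ell}\approx10^{-4}.$$

At a point $(t,0)$, the mean of the two extragradient steps is $\big((1-\gamma\mu(1-\gamma\mu))t,\,0\big)$.

(i) Run (1.3) from $(p,0)$ with $f\equiv(p,0)$, $\alpha_n\to0$, $b_{n1}=b_{n2}=\frac13$ and $\gamma_n=\gamma\in(0,1)$. Then $x_n=(t_n,0)$, where

$$t_{n+1}=\alpha_np+(1-\alpha_n)\big(1-\tfrac23\gamma\mu(1-\gamma\mu)\big)t_n.$$

Hence $x_n\to0$. Although the scheme starts and is anchored at a point of residual $10^{-8}$, its limit has residual about $10^{-4}$.

(ii) Run (3.1) from $0$ with the anchor $z^*=(2p,0)$. Then $x_n\to\big(2p/(2-\gamma\mu),0\big)$, and the residual of this limit is less than $1.01\cdot10^{-8}$.

For these values of $L$, $R$ and $\delta$, Table 1 gives the lower and upper bases of the exponential cost from Theorems 3.2 and 3.5, rounded outwards.

| $\varepsilon$ | $[\lambda,\kappa]$ (perturbed family) | $[\tilde\lambda^2,\tilde\kappa^2]$ (inexact evaluations) |
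|---|---|---|
| $1.9\cdot10^{-4}$ | $[1.0526,\ 1.0527]$ | $[1.1080,\ 1.1087]$ |
| $10^{-4}$ | $[1.9999,\ 2.0003]$ | $[3.9999,\ 4.0041]$ |
| $10^{-5}$ | $[19.999,\ 20.021]$ | $[399.99,\ 404.04]$ |
| $10^{-6}$ | $[199.99,\ 202.03]$ | $[39968,\ 44322]$ |

Table 1

For $N=2$, Theorem 3.2 guarantees the residual $4\cdot10^{-4}$ with fewer than $3\cdot10^9$ evaluations in any dimension. In dimension $301$, guaranteeing the residual $10^{-4}$ requires more than $10^{90}$ evaluations.
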